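# Adversarial Learning in Input and Feature Space: Exact Equivalence and Minimax Rates for Every Convex Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary may perturb the input of a model or its image in a reproducing kernel Hilbert space. We determine how much data is needed to reach the best possible risk against either kind of adversary. With unrestricted predictors, an attack matters only through the pairs of inputs that it can confuse. Feature-space attacks for the usual translation-invariant kernels are then exactly equivalent to input-space attacks in a symmetric convex body $K$. For every such body in dimension $d\ge4$, and assuming only bounded labels and a bounded input density, the minimax excess risk has the order of the relative height at which the smallest cap of $K$ has volume $1/n$. There is no logarithmic loss, and the constants do not depend on $K$. Unregularized adversarial training against $K$ attains this rate and reduces to a quadratic program. For attacks on $m$ Gaussian kernels acting on separate groups of variables, the rate is $n^{-2/(d+m)}$. The main tool is a sharp entropy theorem for unions of balls in an arbitrary norm.

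## 1 Introduction

Given samples $(x_i,y_i)_{i=1}^n$ and a set $\Omega\subset\mathbb R^d$ of admissible perturbations, adversarial training (Madry et al., 2018) with the squared loss solves

$$\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ \sup_{\Delta\in\Omega}\big(y_i-f(x_i+\Delta)\big)^2. \tag{1}$$

Ribeiro et al. (2025) take $\mathcal H$ to be a reproducing kernel Hilbert space (RKHS) with feature map $\phi$. Since the inner problem is not concave, they replace it by a perturbation of the features:

$$\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ \sup_{\|h\|_{\mathcal H}\le\delta}\big(y_i-\langle f,\phi(x_i)+h\rangle\big)^2. \tag{2}$$

They show that (2) bounds (1) from above for a set $\Omega$ determined by the kernel. A Gaussian kernel gives a Euclidean ball, a Laplacian kernel gives an $\ell_1$ ball, and several kernels together give an intersection of balls. Their statistical guarantees concern clean, in-sample error.

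This leaves open how close a learner can come to the best possible *adversarial* risk on new data, and how the answer depends on the shape of the attack. Multiple kernels make the second question hard. Their attack sets are curved in some directions and have edges in others, so no single smoothness exponent describes them.

We answer both questions for all convex shapes at once. For an origin-symmetric convex body $K$, write $|K|$ for its volume and define

$$v_K(t)=\min_{u}\big|\{x\in K:\ u(x)\ge1-t\}\big|,\qquad \rho_n(K)=\sup\{t\in(0,1]:\ n\,v_K(t)\le1\}, \tag{3}$$

where $u$ ranges over linear functionals with $\max_Ku=1$. Thus $v_K(t)$ is the volume of the smallest cap of relative height $t$.

**Our contributions** are the following.

- **An exact equivalence between feature and input perturbations.** Once the readout may be nonlinear, the one-sided comparison between (1) and (2) becomes an equivalence with an explicit body $K$ (Proposition 1).
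- **An exact solver.** For universal kernels, the optimal value of (1) is that of a convex quadratic program in $n$ variables (Proposition 2).
- **The minimax rate for every convex attack.** For $d\ge4$, the minimax excess adversarial risk has order $\rho_n(K)$. So does the worst robust generalization gap over all bounded functions (Theorems 1 and 2). The regression function may be arbitrary.
- **The entropy of unions of balls in every norm.** At accuracy $t$, the bracketing entropy of unions of translates of $K$ has order $t/v_K(t)$ (Theorem 3).
- **The statistical cost of multiple kernels.** Under a transversality condition, each additional Gaussian kernel costs exactly one dimension in the exponent (Corollary 1).

## 2 Background

**Attacks.** An attack $A$ assigns to each $x\in\mathbb R^d$ a nonempty subset $A(x)$ of some space $\mathcal Z$. A predictor is any function $g:\mathcal Z\to[0,1]$. Its loss and risk, and the optimal risk, are

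$$\ell_A(g;x,y)=\sup_{z\in A(x)}(y-g(z))^2,\qquad R_A(g)=\mathbb E\,\ell_A(g;X,Y),\qquad R_A^*=\inf_gR_A(g).$$

The empirical risk is $\widehat R_A$. We use the subscript $K$ for the attack $A(x)=x+K$. Expectations are outer expectations whenever measurability is in question.

**Distributions.** Fix $\Lambda\ge4$. The class $\mathcal P_\Lambda$ contains all laws of $(X,Y)\in[0,1]^d\times[0,1]$ under which $X$ has density at most $\Lambda$. Samples are i.i.d. Clipping to $[0,1]$ never increases the loss, so nothing is lost by restricting the range of predictors.

**Convex attacks.** We call $A$ *convex*, with *conflict body* $K$, if $K$ is an origin-symmetric convex body and

$$A(x)\cap A(x')\ne\emptyset\iff x-x'\in2K. \tag{4}$$

There are two main examples.

- An *input attack* $A(x)=x+\Omega$, with $\Omega$ any convex body, has $K=(\Omega-\Omega)/2$.
- A *feature attack* is $A(x)=\{z\in\mathcal H:\|z-\phi(x)\|_{\mathcal H}\le\delta\}$. For a kernel $k(x-x')$ with $k(0)=1$, two such balls meet exactly when $2-2k(x-x')\le4\delta^2$. Hence $K=\{\Delta:k(2\Delta)\ge1-2\delta^2\}$. This is a convex body for all kernels in Table 1 when $0<\delta<1/\sqrt2$.

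Throughout, $d\ge2$ and $K\subset[-1/40,1/40]^d$, so that attacks are small relative to the domain. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\Lambda$.

**Table 1.** Minimax excess adversarial risk for a fixed attack and $d\ge4$. The cap volumes are computed in Appendix D. Constants in this table may depend on the attack.

| Feature attack | Input attack | $v_K(t)$ | Rate |
|---|---|---|---|
| Gaussian, exponential, Matérn | $\ell_2$ ball | $t^{(d+1)/2}$ | $n^{-2/(d+1)}$ |
| | $\ell_q$ ball, $2<q<\infty$ | $t^{(d+1)/2}$ | $n^{-2/(d+1)}$ |
| $\exp(-\gamma\lVert\cdot\rVert_q^q)$, $1<q<2$ | $\ell_q$ ball | $t^{1+(d-1)/q}$ | $n^{-q/(q+d-1)}$ |
| Laplacian | $\ell_1$ ball; also any polytope | $t^d$ | $n^{-1/d}$ |
| $m$ Gaussians (Corollary 1) | $m$ quadratic constraints | $t^{(d+m)/2}$ | $n^{-2/(d+m)}$ |
| | nonnegative part of an $\ell_2$ ball | $t^{(d+2)/2}$ | $n^{-2/(d+2)}$ |
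| | spectral ball of $b\times b$ matrices | $t^{b(3b+1)/4}$ | $n^{-4/(b(3b+1))}$ |

## 3 Problem formulation

**Relation between feature and input perturbations.** The conflict body determines the learning problem.

**Proposition 1 (Equivalence of attacks).** *Let $A$ and $A'$ have the same conflict body. For a predictor $g$ against $A$, define a predictor against $A'$ by*

$$(Tg)(z')=\sup_{x:\,z'\in A'(x)}\ \inf_{z\in A(x)}g(z),\qquad\sup\emptyset=0.$$

*Then $\ell_{A'}(Tg;x,y)\le\ell_A(g;x,y)$ for all $x,y$. Consequently the two attacks have the same optimal risk under every distribution, and the same minimax excess risk over every class of distributions.*

*Proof.* Let $z'\in A'(x)$. By definition, $(Tg)(z')\ge\inf_{A(x)}g$. If also $z'\in A'(x')$, then $A(x')$ meets $A(x)$, so $\inf_{A(x')}g\le\sup_{A(x)}g$. Hence $(Tg)(z')$ lies between $\inf_{A(x)}g$ and $\sup_{A(x)}g$, which gives the inequality. The remaining claims follow by exchanging $A$ and $A'$. ∎

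**The role of the readout.** The equivalence needs more than the linear readouts in (2). For example, if $Y\equiv1$, the optimal risk is zero. A linear readout instead has loss $(|1-f(x)|+\delta\|f\|_{\mathcal H})^2\ge\delta^2$, because $|f(x)|\le\|f\|_{\mathcal H}$.

By Proposition 1, it suffices to study the input attack $x+K$.

## 4 Optimization

### 4.1 Proposed algorithm

We optimize over the worst-case residuals, which avoids the inner maximization in (1).

> **Algorithm 1: Exact adversarial training**
>
> 1. *List* the pairs $(i,j)$ with $x_i-x_j\in2K$, including $i=j$.
> 2. *Minimize* $\frac1n\sum_ir_i^2$ subject to $r_i+r_j\ge|y_i-y_j|$ for all listed pairs.
> 3. *Return* $\widehat f(z)=\max\big(\{0\}\cup\{y_i-r_i:\ z\in x_i+K\}\big)$.

**Proposition 2.** *The output of Algorithm 1 minimizes $\widehat R_K$ over all functions, and the minimum equals the value of the quadratic program. There is also a minimizer in $C_c^\infty(\mathbb R^d)$ with values in $[0,1]$.*

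*Proof.* For any $f$ of finite loss, the residuals $r_i=\sup_{x_i+K}|y_i-f|$ are feasible, by the triangle inequality at a common point of two attack sets.

Conversely, let $r$ be feasible, so that $r\ge0$. For $z\in x_j+K$, the definition gives $\widehat f(z)\ge y_j-r_j$, and the constraints give $\widehat f(z)\le y_j+r_j$. Thus $\widehat R_K(\widehat f)\le\frac1n\sum_jr_j^2$.

Disjoint compact sets are at positive distance. Hence, for small $s>0$, replacing $K$ by $(1+s)K$ adds no pair to the list. Apply step 3 with $(1+s)K$, and convolve with a smooth probability density supported in $sK$. The result still takes values in $[y_j-r_j,y_j+r_j]$ on $x_j+K$. ∎

### 4.2 Additional analysis and comments

**Kernels.** The Matérn, exponential and Laplacian spaces contain $C_c^\infty(\mathbb R^d)$, since their spectral densities are bounded below by inverse polynomials. For these kernels, Proposition 2 solves (1) with $\Omega=K$. For any universal kernel, including the Gaussian, it gives the infimum in (1). The RKHS norm of a solution can be very large, and the proposition does not cover versions of (1) with a norm constraint.

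**Computational complexity.** Step 1 needs $O(n^2)$ membership tests for $K$, and each prediction needs $n$. For rational labels, step 2 can be solved exactly in polynomial time (Kozlov et al., 1979). The conversion $T$ is needed only for asymmetric or feature-space attacks. We do not claim that it is efficient in high dimension.

## 5 Generalization bounds

### 5.1 Minimax rates

**Theorem 1 (Excess risk for every convex attack).** *Let $d\ge4$, and let $A$ be a convex attack with conflict body $K$. For every $n\ge1$,*

$$c\,\rho_n(K)\ \le\ \inf_{\widehat g}\ \sup_{P\in\mathcal P_\Lambda}\mathbb E\big[R_A(\widehat g)-R_A^*\big]\ \le\ C\,\rho_n(K),$$

*where the infimum is over all estimators.*

*When $A(x)=x+K$, every $[0,1]$-valued minimizer $\widehat f$ of $\widehat R_K$ attains the upper bound. For general $A$, the predictor $T\widehat f$ attains it. The lower bound holds for all $d\ge2$, even if the labels are binary and $R_A^*=0$.*

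The upper bound follows from uniform convergence over all bounded functions. Without an attack, no such convergence is possible.

**Theorem 2 (Robust generalization gap).** *For $d\ge4$ and every $n\ge1$,*

$$c\,\rho_n(K)\ \le\ \sup_{P\in\mathcal P_\Lambda}\mathbb E\sup_{f:\mathbb R^d\to[0,1]}\big|R_K(f)-\widehat R_K(f)\big|\ \le\ C\,\rho_n(K).$$

In particular, adversarial training over any class of $[0,1]$-valued functions comes within $C\rho_n(K)$ of the best risk in that class, plus its optimization error. This includes clipped kernel machines and networks of any size. Since the constants do not depend on $K$, both its radius and its shape may vary with $n$.

### 5.2 Entropy of unions of balls

The set of inputs at which an adversary can push $f$ above $s$ is $\{f>s\}+K$. This is a union of translates of $K$, however irregular $f$ is.

Let $D=[-1,2]^d$, and let $\mathcal U(K)$ be the class of all sets $S+K$ contained in $D$. An *$\eta$-bracket* is a pair of measurable sets $I\subset O$ with $|O\setminus I|\le\eta$. It covers $U$ if $I\subset U\subset O$. Let $H(K,\eta)$ be the logarithm of the least number of $\eta$-brackets that cover all of $\mathcal U(K)$.

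**Theorem 3 (Entropy in every norm).** *Let $d\ge2$. For all $0<t\le1$,*

$$H(K,t)\le C\,\frac{t}{v_K(t)}.$$

*For $0<t\le c$, also $H(K,t)\ge c\,t/v_K(t)$. The constants depend only on $d$.*

The proof does not describe the boundary of $S+2K$ directly. It reconstructs this set from approximate midpoints between its points and their centers in $S$. The approximate midpoints of one pair fill a convex set of volume at least $c\,v_K(t)$. A coarse description of the union at half the radius confines the relevant midpoints to a known layer of volume $O(t)$. We show that random points in this layer supply all the midpoints needed, at a cost of $O(t/v_K(t))$ bits. Repeatedly halving the radius gives a geometric series.

### 5.3 Additional analysis and comments

**The best and worst shapes.** If $n|K|\ge2$, Lemma 1 in Appendix A gives

$$c\,(n|K|)^{-2/(d+1)}\le\rho_n(K)\le C\,(n|K|)^{-1/d}.$$

Among conflict bodies of a given volume, ellipsoids are therefore the easiest and cubes the hardest, up to constants. For feature attacks, only the shape of one level set of the kernel matters. The Gaussian and exponential kernels give the same rate despite their different smoothness.

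**Asymmetric attacks.** Training against $K$ rather than $\Omega$ can be essential. Let $d\ge4$ and $\Omega=\{\Delta\ge0:\|\Delta\|_2\le\varepsilon\}$. Take $Y=0$ and $X$ uniform on $\{x\in[0,1]^d:\sum_jx^{(j)}\ge d/2\}$. The function equal to $0$ on $\bigcup_i(x_i+\Omega)$ and to $1$ elsewhere has zero training loss against $\Omega$.

Suppose that $0\le\sum_jx^{(j)}-d/2\le n^{-1/d}$. A given training input lies coordinatewise below $x$ with probability at most $2/(n\,d!)$. Hence the fitted function equals $1$ at $x$ with probability at least $1/2$, and its expected risk is at least $cn^{-1/d}$. Training against $K$ and applying $T$ guarantees the faster rate $n^{-2/(d+2)}$.

**Classification.** For binary labels and binary predictors, the squared loss is the zero-one loss. Our lower bounds use only such labels and have binary optimal predictors. Theorems 1 and 2 therefore also hold for binary classification.

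**Low dimensions.** For $d=3$, the proof gives both upper bounds with an extra factor $\log(e/\rho_n(K))$. We do not determine the minimax rate for $d=2$.

## 6 Adversarial multiple kernel learning

Consider $m$ feature maps, each of which may be perturbed by at most $\delta$:

$$A(x)=\prod_{j=1}^m\{z_j\in\mathcal H_j:\ \|z_j-\phi_j(x)\|_{\mathcal H_j}\le\delta\}.$$

For linear readouts, this gives the multiple kernel objective of Ribeiro et al. (2025), with the term $\delta\sum_j\|f_j\|_{\mathcal H_j}$. Two products meet exactly when all their factors meet. For Gaussian kernels $k_j(\Delta)=\exp(-\Delta^\top\Gamma_j\Delta)$, with $\Gamma_j\succeq0$ and $\sum_j\Gamma_j\succ0$, the conflict body is therefore

$$K=\Big\{\Delta:\ \Delta^\top\Gamma_j\Delta\le\tfrac14\log\tfrac1{1-2\delta^2}\ \text{ for }j=1,\dots,m\Big\}.$$

**Corollary 1.** *Let $d\ge4$ and $m\le d$. Suppose that all $m$ constraints are tight at some $p\in K$, and that $\Gamma_1p,\dots,\Gamma_mp$ are linearly independent. Then the minimax excess adversarial risk has order*

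$$n^{-2/(d+m)},$$

*with constants depending on $K$ and $\Lambda$. The upper bound does not require such a point $p$.*

The condition always holds for isotropic Gaussian kernels on the groups of a partition of the variables. For $m\ge2$, the boundary of $K$ is Lipschitz but not differentiable. An argument based on that regularity alone would give $n^{-1/d}$, which is sharp only when $m=d$.

## 7 Related work

**Optimal adversarial risk.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal adversarial classification risk through optimal transport. Conflict graphs are used by Yang et al. (2020) for pruning, and by Bhagoji et al. (2021) to obtain a convex program for the cross-entropy loss. Propositions 1 and 2 carry this idea to regression. Bungert et al. (2023) study the population problem through dilations and nonlocal perimeters.

The closest statistical work is that of Jog (2020). He bounds the surface area of unions of balls or cubes, and deduces sample complexity bounds for estimating the optimal robust risk under Gaussian-smoothed distributions. Kim and Kwon (2026) study central limit theorems for adversarial training. To our knowledge, the minimax rate for an arbitrary attack norm has not been determined before.

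**Nonparametric adversarial learning.** Peng and Yang (2025), Hou (2026) and Peng (2026) obtain adversarial rates for smooth regression functions. Zhang et al. (2026) treat classification under smoothness and margin conditions, relative to the ordinary Bayes risk. We assume no smoothness and compare with the optimal adversarial risk, so our excess risk vanishes at a fixed radius. Without a condition such as our density bound, adversarial empirical risk minimization can fail even on classes of finite VC dimension (Montasser et al., 2019).

**Entropy and convex geometry.** For the Euclidean ball and the cube, the exponents in Theorem 3 are the classical ones for convex and Lipschitz boundaries (Dudley, 1974; Bronshtein, 1976). The exponent $2/(d+1)$ also appears in the estimation of $r$-convex sets (Rodríguez-Casal, 2007). In optimal transport, Manole and Niles-Weed (2024) exploit the related fact that potentials inherit smoothness from the cost. Theorem 3 needs no smoothness.

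Our sets of approximate midpoints are Macbeath regions. Packing such regions and comparing them with caps are ideas of Ewald et al. (1970) and Bárány and Larman (1988); see also Arya et al. (2023). Those works cover a single convex body. The new steps here are the recursion over radii and the selection of midpoints without a logarithmic cost. The passage from bracketing entropy to risk is standard, and Han (2021) showed that it can be sharp for classes of sets outside the Donsker regime.

## 8 Conclusion and future work

For convex attacks in dimension at least four, the statistical cost of optimal robustness is determined by the smallest caps of the conflict body. This holds for attacks on inputs and on kernel features, and no regularizer is needed to attain the rate. Open questions include the exact rates in dimensions two and three, the dependence of the constants on $d$, and the case of inputs supported on a manifold.

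## Appendix A. Caps and parallel sets

Write $v=v_K$, and let $\|\cdot\|$ be the norm with unit ball $K$. We use four classical facts about a convex body $G\subset\mathbb R^d$ (Schneider, 2014).

- *John:* there are a point $z$ and a centered ellipsoid $E$ with $z+E\subset G\subset z+dE$.
- *Minkowski:* if $g$ is the centroid of $G$, then $g-G\subset d(G-g)$.
- *Rogers–Shephard:* $|G-G|\le4^d|G|$.
- *Brunn:* if $G=-G$, the largest of any family of parallel sections passes through the origin.

**Lemma 1.** *For $t,\lambda\in(0,1]$:*

*(a) $\lambda^dv(t)\le v(\lambda t)\le C\lambda^{(d+1)/2}v(t)$.*

*(b) If $\|w\|\le1-t$, then $|\{e:\ w\pm e\in K\}|\ge d^{-d}v(t)$.*

Part (b) is a version of the known comparison between caps and Macbeath regions.

*Proof.* (a) Contracting a cap by the factor $\lambda$ toward a highest point maps it into the cap of height $\lambda t$. This proves the first inequality. The second is immediate for $\lambda\ge1/4$, since $v$ is nondecreasing. Assume $\lambda<1/4$.

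Let $G=K\cap\{u\ge1-t\}$ have volume $v(t)$. By John's theorem, there is a Euclidean norm $\|\cdot\|_E$ in which $G$ has diameter at most one, and whose unit ball has volume at most $(2d)^dv(t)$. Choose $x_0\in G$ with $u(x_0)=1$. Let $p$ maximize $u(x)+\frac t6\|x-x_0\|_E^2$ over $G$, so that $u(p)\ge1-t/6$. Define the linear functional

$$\psi(x)=u(x)+\tfrac t3\langle p-x_0,x\rangle_E.$$

Expanding the square and using the maximality of $p$ gives

$$\psi(p)-\psi(x)\ge\tfrac t6\|x-p\|_E^2\qquad(x\in G). \tag{S.1}$$

On the base $G\cap\{u=1-t\}$, the diameter bound gives

$$t/2\le\psi(p)-\psi(x)\le4t/3. \tag{S.2}$$

A segment from $p$ to a point $x\in K\setminus G$ crosses the base, so $\psi(p)-\psi(x)\ge t/2$ for these points too. Hence $\psi(p)=\max_K\psi>0$. Applying (S.2) to $x=(1-t)p/u(p)$ gives $\psi(p)\cdot5t/6\le4t/3$, so $\psi(p)<2$.

On the cap of height $\lambda t$ for the functional $\psi/\psi(p)$, we therefore have $0\le\psi(p)-\psi(x)\le2\lambda t<t/2$. This cap lies in $G$. By (S.1), it lies within $\|\cdot\|_E$-distance $\sqrt{12\lambda}$ of $p$. By (S.2), $\psi$ has dual norm at least $t/2$, so the cap also lies in a slab of $\|\cdot\|_E$-width $4\lambda$. Its volume is thus at most $C\lambda^{(d+1)/2}v(t)$.

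(b) Let $K'=K-w$, and let $g$ be the centroid of its polar body. By Minkowski's inclusion, every $a$ in the polar satisfies $-a=db-(d+1)g$ for some $b$ in the polar. If $x\in K'$ and $\langle g,x\rangle\ge0$, it follows that $\langle a,-x\rangle\le d$ for all such $a$. Hence $\pm x/d\in K'$.

The set of these $x$ is a translate of $\{z\in K:\langle g,z\rangle\ge\langle g,w\rangle\}$. Since $\|w\|\le1-t$, the latter set contains a cap of height $t$. ∎

Part (a) shows that $v$ is continuous and tends to zero at zero. Thus $nv(\rho_n)\le1$, with equality when $\rho_n<1$. Since $v(1)=|K|/2$ and $d\ge2$, it also gives

$$\frac{t}{v(t)}\ge\frac{c}{\sqrt t\,|K|}\ge c,\qquad \rho_n(K)\ge c\,n^{-2/(d+1)}. \tag{S.3}$$

The next lemma is classical (Stachó, 1976). We include its short proof.

**Lemma 2.** *For every bounded $S$ and $0<a\le b$, the set $S+aK$ is measurable and $|S+bK|\le(b/a)^d|S+aK|$.*

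*Proof.* First let $S=\{s_1,\dots,s_N\}$. Assign each point of $\mathbb R^d$ to its nearest center, breaking ties by the smallest index. Suppose $x$ is assigned to $s_i$, $z\in[s_i,x]$, and $\|z-s_j\|\le\|z-s_i\|$. Then

$$\|x-s_j\|\le\|x-z\|+\|z-s_j\|\le\|x-s_i\|.$$

Equality must hold throughout, and $j\ge i$. So each cell is star-shaped about its center. Contracting each cell by $a/b$ maps its part of $S+bK$ into its part of $S+aK$, which proves the inequality.

For general $S$ and $0<s<a$, choose a finite $S_0\subset S$ with $S\subset S_0+sK$. The closure of $S+bK$ lies in $S_0+(b+s)K$, and the interior of $S+aK$ contains $S_0+(a-s)K$. Apply the finite case and let $s\to0$. Taking $a=b$ shows that the boundary has measure zero. ∎

## Appendix B. Entropy of unions of balls

### B.1 Doubling the radius

**Lemma 3.** *Let $C_1=4d\,5^d$. For $0<t\le1/4$ and $\eta\ge t$,*

$$H(2K,C_1t)\le H(K,\eta)+C\,\frac{\eta}{v(t)}.$$

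*Proof.* Write $B(x)=x+(1+t)K$. Fix a smallest family of $\eta$-brackets for $\mathcal U(K)$.

**Step 1: reduction to skeletons.** Let $Z$ be a maximal subset of $D$ with pairwise distances greater than $t$. Comparing volumes gives $\#Z\le8^d/(t^d|K|)$. By (S.3),

$$\log(1+\#Z)\le C\eta/v(t). \tag{S.4}$$

Given a nonempty $U=S+2K\subset D$, set

$$S'=Z\cap(S+tK),\qquad V=S'+(1+t)K.$$

Then $S\subset S'+tK$ and $V\subset S+(1+2t)K\subset D$. In particular, $V\in\mathcal U(K)$. For each $S'$ that arises in this way, fix a bracket $(I,O)$ covering $V$, and let $L=O\setminus I$.

Call $Q$ a *skeleton* of $S'$ if $Q\subset V$ and $Q$ meets $B(x)$ for every $x\in S'+2K$. For any skeleton,

$$Q+(1-2t)K\ \subset\ U\ \subset\ Q+(1+2t)K.$$

The outer set lies in $[-2,3]^d$. By Lemma 2, the two sets differ in volume by at most

$$\Big(1-\Big(\frac{1-2t}{1+2t}\Big)^d\Big)5^d\le C_1t.$$

It therefore suffices to find, for each bracket $(I,O)$, a list of $\exp(C\eta/v(t))$ sets that contains a skeleton of every $S'$ assigned to that bracket.

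**Step 2: packing approximate midpoints.** Fix $S'$. Call $x\in S'+2K$ *uncovered* if $B(x)\cap I=\emptyset$. For such a point, $B(x)\cap V\subset L$. Choose $y\in S'$ with $\|x-y\|\le2$, and put

$$m_x=\frac{x+y}2,\qquad W_x=\Big\{e:\ \Big\|\frac{x-y}2\pm e\Big\|\le1+t\Big\}.$$

The set $W_x$ is convex and symmetric, and $m_x+W_x=B(x)\cap B(y)\subset L$. Lemma 1(b), applied at $w=(1-t)(x-y)/2$, gives $|W_x|\ge d^{-d}v(t)$. If $|L|=0$, there are thus no uncovered points and $I$ is a skeleton. Assume $|L|>0$.

Choose a maximal family of uncovered points $x_1,\dots,x_J$ for which the sets $m_j+W_j/2$ are disjoint. Here $y_j,m_j,W_j$ are the objects attached to $x_j$. Set

$$v_0=(16d)^{-d}v(t),\qquad M=\lceil\eta/v_0\rceil.$$

Comparing volumes gives $J\le M$. By (S.3), $M\le C\eta/v(t)$.

Let $x$ be any uncovered point. By maximality, there are an index $j$ and a point $a\in B(x)\cap(m_j+W_j/2)$. Put $b=(x+y_j)/2$. For $e\in W_j/4$, we have $a\pm2e\in m_j+W_j\subset B(y_j)$. Hence

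$$\Big\|\frac{x-y_j}2\pm e\Big\|\le\tfrac12\|x-a\|+\tfrac12\|a\pm2e-y_j\|\le1+t.$$

The convex set $B(x)\cap B(y_j)$ therefore contains both $a$ and $b+W_j/4$. It follows that

$$\Big[\frac{a+b}2,\ b\Big]+\frac{W_j}8\ \subset\ B(x)\cap B(y_j)\ \subset\ L\cap V. \tag{S.5}$$

**Step 3: a countable family of targets.** Let $\|\cdot\|_j$ be the norm with unit ball $W_j$. Let $N_j$ be a maximal $1/16$-separated subset of $\mathbb R^d$ in this norm. For $a',b'\in N_j$ with $\|a'-m_j\|_j\le1$, consider

$$F=\Big[\frac{a'+b'}2,\ b'\Big]+\frac{W_j}{16}.$$

Call $F$ a *target* if $F\subset L\cap V$, and call $k=\lfloor\|a'-b'\|_j\rfloor$ its *length*. Rounding $a$ and $b$ in (S.5) to $N_j$ shows that $B(x)$ contains a target for every uncovered $x$.

For each $j$, comparing volumes shows that there are at most $C$ choices of $a'$, and at most $C(1+k)^d$ targets of length $k$. Such a target contains at least $1+k$ translates of $W_j/16$ with disjoint interiors, spaced $1/8$ apart along its segment. Therefore

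$$|F|\ge(1+k)v_0. \tag{S.6}$$

**Step 4: hitting all targets.** Draw $q_1,q_2,\dots$ independently and uniformly from $L$. The law of this sequence depends only on the bracket. Let $\tau(F)$ be the first index with $q_{\tau(F)}\in F$, and let $\mathcal T$ be the set of these indices over all targets. Then $I\cup\{q_i:i\in\mathcal T\}$ is almost surely a skeleton of $S'$.

Since $|L|\le Mv_0$, (S.6) gives $\mathbb P(\tau(F)>sM)\le e^{-s(1+k)}$ for integers $s\ge1$. Consequently

$$\mathbb E\,\#\{i\in\mathcal T:i>sM\}\le J\sum_{k\ge0}C(1+k)^de^{-s(1+k)}\le CMe^{-s}.$$

The distinct indices that do not exceed $M$ have sum at most $M^2$. Hence

$$\mathbb E\sum_{i\in\mathcal T}i\ \le\ M^2+\sum_{s\ge1}(s+1)M\cdot CMe^{-s}\ \le\ C_2M^2.$$

With probability at least $1/2$, this sum is at most $2C_2M^2$.

**Step 5: counting.** For $\theta>0$, the number of sets of positive integers with sum at most $\sigma$ is bounded by

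$$e^{\theta\sigma}\prod_{i\ge1}(1+e^{-\theta i})\le e^{\theta\sigma+1/\theta}.$$

Take $\sigma=2C_2M^2$ and $\theta=\sigma^{-1/2}$. One random sequence thus produces a list of at most $e^{CM}$ sets. This list does not depend on $S'$, and it contains a skeleton of any given $S'$ with probability at least $1/2$.

Take $1+\#Z$ independent sequences. There are at most $2^{\#Z}$ sets $S'$, so with positive probability the combined list serves all of them. By (S.4), its size is at most $\exp(C\eta/v(t))$. One further bracket covers the empty set. ∎

### B.2 Proof of the upper bound in Theorem 3

Set $K_k=2^{-k}K$ and $\eta_k=32^kt$. Once $\eta_k\ge3^d$, the single bracket $(\emptyset,D)$ suffices and $H(K_k,\eta_k)=0$. Before that point, $\eta_k/C_1\le1/4$, and Lemma 3 gives

$$H(K_k,\eta_k)\le H(K_{k+1},\eta_{k+1})+\frac{C\eta_{k+1}}{2^{-d(k+1)}\,v(\eta_k/C_1)}.$$

The two inequalities in Lemma 1(a) give

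$$v(\eta_k/C_1)\ge c\,32^{k(d+1)/2}v(t/C_1)\ge c\,32^{k(d+1)/2}v(t).$$

Summing over $k$, and using $d\ge2$,

$$H(K,t)\le C\frac t{v(t)}\sum_{k\ge0}2^{dk}\,32^{-k(d-1)/2}=C\frac t{v(t)}\sum_{k\ge0}2^{-k(3d-5)/2}\le C\frac t{v(t)}.\qquad∎$$

### B.3 Proof of the lower bound in Theorem 3

**Lemma 4.** *For $0<t\le1$, there are $p\in K$ and pairwise disjoint compact sets $A_1,\dots,A_M,B_1,\dots,B_M$ of a common volume $\alpha$ such that:*

1. *$B_j=A_j+2p$, and $A_j+K$ and $B_j+K$ lie in $[0,1/2]^d$;*
2. *$(A_j+K)\cap(B_k+K)=\emptyset$ for $j\ne k$;*
3. *$\alpha\le2^dv(t)$ and $M\alpha\ge ct$.*

*Proof.* Let $G=K\cap\{u\ge1-t\}$ have volume $v(t)$. Choose $p\in G$ with $u(p)=1$, and let $E=G-G$. Then

$$E\subset2K\cap\{|u|\le t\},\qquad tp\in E,\qquad|E|\le4^dv(t).$$

Let $Z_0$ be a maximal subset of $K\cap\ker u$ with pairwise differences outside $3E$. The sets $z+4E$, $z\in Z_0$, cover the cylinder $(K\cap\ker u)+[0,t]p$. By Brunn's theorem, this cylinder has volume at least $t|K|/2$. Hence $\#Z_0\ge ct|K|/|E|$.

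Let $Z_1$ be a maximal subset of $[1/8,3/8]^d$ with pairwise differences outside $10K$. Then $\#Z_1\ge c/|K|$.

Take the $A_j$ to be the sets $z_0+z_1+E/2$, with $z_0\in Z_0$ and $z_1\in Z_1$, and put $B_j=A_j+2p$. Property 3 follows from the counts above. We have $A_j\subset z_1+2K$ and $B_j\subset z_1+4K$. This gives property 1. It also gives disjointness and property 2 for sets with different $z_1$.

Now fix $z_1$. The sets $A_j$ are disjoint by the choice of $Z_0$, as are the sets $B_j$, and $u$ separates the two families. For $x\in A_j$ and $x'\in A_k$ with $j\ne k$, we have $x'-x\notin2E$ and $|u(x'-x)|\le t$. If $x'+2p-x$ belonged to $2K$, then $p+(x'-x)/2$ would belong to $G$. This would give $x'-x\in2E$, a contradiction. Property 2 follows. ∎

For $\omega\in\{0,1\}^M$, let $U_\omega=\bigcup_{\omega_j=1}(A_j+p)+K\in\mathcal U(K)$. This set contains $B_j$ when $\omega_j=1$ and misses $B_j$ when $\omega_j=0$.

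By the Varshamov–Gilbert bound, there are at least $e^{M/8}$ strings with pairwise Hamming distances greater than $M/4$. The corresponding sets differ in volume by more than $M\alpha/4\ge c_0t$, for some $c_0\in(0,1]$ depending only on $d$. No $c_0t$-bracket covers two of them. Therefore

$$H(K,c_0t)\ge\frac M8\ge c\,\frac t{v(t)}\ge c\,\frac{c_0t}{v(c_0t)},$$

where the last step uses Lemma 1(a). ∎

## Appendix C. Convergence rates

Write $\rho=\rho_n(K)$.

### C.1 Upper bounds in Theorems 1 and 2

The loss is at most one, so we may assume $\rho<1$. Then $nv(\rho)=1$. Let $\epsilon_i$ be independent random signs, and for a class $\mathcal G$ of functions put

$$\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\epsilon_ig(x_i,y_i)\Big|.$$

We use the following form of Bernstein's inequality (van der Vaart and Wellner, 1996, Section 2.2). For $N$ functions of i.i.d. variables $\xi_i$, each bounded by one in absolute value and with second moment at most $b$,

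$$\mathbb E\max_g\Big|\frac1n\sum_ig(\xi_i)-\mathbb Eg\Big|\le C\Big(\sqrt{\frac{b\log2N}n}+\frac{\log2N}n\Big). \tag{S.7}$$

**Unions of balls.** Let $t_k=2^k\rho$ for $0\le k\le J$, where $J$ is the last index with $t_J\le1$. Theorem 3 provides a family of $t_k$-brackets for each $k$. Given $U\in\mathcal U(K)$, choose a bracket $(I_k,O_k)$ covering it from each family, and put $O_{J+1}=\emptyset$. Then

$$1_U=(1_U-1_{O_0})+\sum_{k=0}^J(1_{O_k}-1_{O_{k+1}}).$$

The first term is bounded in absolute value by $1_{O_0\setminus I_0}$. There are at most $e^{Cn\rho}$ such indicators, each of mean at most $\Lambda\rho$. By (S.7) and (S.3), this term contributes at most $C\rho$.

As $U$ varies, the $k$th increment ranges over at most $\exp(Ct_k/v(t_k))$ functions, each with second moment at most $3\Lambda t_k$. Since $nv(t_k)\ge1$, (S.7) bounds its contribution by $Ct_k/\sqrt{nv(t_k)}$. Lemma 1(a) gives $nv(t_k)\ge c\,2^{k(d+1)/2}$. Hence

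$$\mathfrak R(\mathcal U(K))\le C\rho\sum_{k=0}^J2^{-k(d-3)/4}. \tag{S.8}$$

This is at most $C\rho$ for $d\ge4$, and at most $C\rho\log(e/\rho)$ for $d=3$.

**Adversarial losses.** For $f:\mathbb R^d\to[0,1]$, let $f^+(x)=\sup_{x+K}f$ and $f^-(x)=\inf_{x+K}f$. On $[0,1]^d$, the set $\{f^+>s\}$ agrees with

$$\big(\{f>s\}\cap([0,1]^d+K)\big)+K\ \in\ \mathcal U(K).$$

Since $f^+=\int_0^11\{f^+>s\}\,ds$, the class of all functions $f^+$ has complexity at most $\mathfrak R(\mathcal U(K))$. Since $f^-=1-(1-f)^+$, the class of all functions $f^-$ has complexity at most $\mathfrak R(\mathcal U(K))+n^{-1/2}$. Moreover,

$$\ell_K(f;x,y)=\Big(\frac{f^+(x)-f^-(x)}2+\Big|y-\frac{f^+(x)+f^-(x)}2\Big|\Big)^2,$$

and the quantity being squared lies in $[0,1]$.

Composing a class with a $b$-Lipschitz function that vanishes at zero multiplies $\mathfrak R$ by at most $2b$ (Ledoux and Talagrand, 1991, Theorem 4.12). Apply this to the square and then to the absolute value. Symmetrization gives

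$$\mathbb E\sup_f|R_K(f)-\widehat R_K(f)|\le C\big(\mathfrak R(\mathcal U(K))+n^{-1/2}\big).$$

By (S.3), $n^{-1/2}\le C\rho$ for $d\ge3$. Together with (S.8), this proves the upper bound in Theorem 2.

Every empirical minimizer satisfies $R_K(\widehat f)-R_K^*\le2\sup_f|R_K(f)-\widehat R_K(f)|$. By Proposition 1, $R_A(T\widehat f)\le R_K(\widehat f)$ and $R_A^*=R_K^*$. This proves the upper bound in Theorem 1. ∎

### C.2 Lower bounds in Theorems 1 and 2

By Proposition 1, it suffices to treat the attack $x+K$. Apply Lemma 4 with $t=\rho$. For $\omega\in\{0,1\}^M$, define a distribution $P_\omega$ as follows.

- If $\omega_j=1$, put density $2^{-d-1}$ on $A_j$, with label $1$.
- If $\omega_j=0$, put density $2^{-d-1}$ on $B_j$, with label $0$.
- Spread the remaining mass uniformly on $[3/4,1]\times[0,1]^{d-1}$, with label $0$.

The density is at most $4$, so $P_\omega\in\mathcal P_\Lambda$. Each index $j$ carries mass

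$$w=2^{-d-1}\alpha\le v(\rho)/2\le1/(2n).$$

By properties 1 and 2 in Lemma 4, the indicator of $\bigcup_{\omega_j=1}(A_j+K)$ has zero adversarial risk. Thus $R_K^*=0$ under every $P_\omega$.

For $x\in A_j$, the point $x+p$ belongs to the attack sets of both $x$ and $x+2p\in B_j$. Every predictor therefore satisfies

$$\ell_K(f;x,1)+\ell_K(f;x+2p,0)\ge(1-f(x+p))^2+f(x+p)^2\ge\tfrac12. \tag{S.9}$$

Draw $\omega$ uniformly at random. With probability $(1-w)^n\ge1/2$, no sample falls in $A_j\cup B_j$. The likelihood of such a dataset does not depend on $\omega_j$, so $\omega_j$ remains uniform given the data. Integrating (S.9) shows that index $j$ then contributes at least $w/4$ to the conditional expected risk of any estimator, randomized or not. Summing over $j$,

$$\sup_\omega\mathbb E_{P_\omega}R_K(\widehat f)\ge Mw/8\ge c\rho.$$

This proves the lower bound in Theorem 1. Under each $P_\omega$, the output of Algorithm 1 has zero training loss almost surely. Its risk then equals its generalization gap, which proves the lower bound in Theorem 2. ∎

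## Appendix D. Cap volumes across different attacks

Here constants may depend on the body, which we rescale freely. By Theorem 1, $v(t)\asymp t^a$ gives the rate $n^{-1/a}$. It suffices to consider small $t$.

Lower bounds on $v$ come from one observation. Suppose $p\in K$, $u(p)=1$, $E=-E$ and $(1-t)p+E\subset K$. Then at least half of this translate lies in the cap $\{u\ge1-t\}$.

**Several quadratic constraints, and proof of Corollary 1.** Let $K=\{x:x^\top\Gamma_jx\le1,\ j\le m\}$. For any $p\in K$, expanding the constraints shows that we may take

$$E=\{e:\ |e^\top\Gamma_jp|\le t/4,\ \ e^\top\Gamma_je\le t/2\ \text{ for all }j\}.$$

This set has extent at least $ct$ in $m$ directions and at least $c\sqrt t$ in the remaining directions. Hence $v(t)\ge ct^{(d+m)/2}$.

Now let $p$ be as in Corollary 1. If $p+e\in K$, then $2e^\top\Gamma_jp+e^\top\Gamma_je\le0$ for every $j$. The functional $u(x)=\frac1m\sum_jx^\top\Gamma_jp$ thus has maximum one on $K$. On its cap of height $t$,

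$$|e^\top\Gamma_jp|\le mt\ \text{ for all }j,\qquad\sum_je^\top\Gamma_je\le2mt.$$

The vectors $\Gamma_jp$ are independent and $\sum_j\Gamma_j\succ0$, so this cap has volume at most $Ct^{(d+m)/2}$. ∎

**The $\ell_q$ ball, $1<q<\infty$.** Let $s=\min(q,2)$ and $F(x)=\|x\|_q^q$. On bounded sets,

$$F(w+e)\le F(w)+\langle\nabla F(w),e\rangle+C\|e\|_2^s.$$

At $w=(1-t)p$, we may therefore take $E$ to be a ball of radius $ct^{1/s}$ intersected with one slab of width $ct$. This gives $v(t)\ge ct^{1+(d-1)/s}$. For $q\ge2$, Lemma 1(a) gives the matching upper bound. For $q<2$, use the cap $\{x^{(1)}\ge1-t\}$, on which all other coordinates are at most $(qt)^{1/q}$ in absolute value.

**Polytopes.** Lemma 1(a) gives $v(t)\ge ct^d$. Small caps in a direction that exposes a vertex are homothetic to one another, and have volume $Ct^d$.

**Nonnegative Euclidean perturbations.** For $\Omega=\{x\ge0:\|x\|_2\le1\}$, we have

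$$\Omega-\Omega=\{x:\ \|x_+\|_2^2\le1,\ \|x_-\|_2^2\le1\}.$$

Both constraint functions are homogeneous of degree two and have Lipschitz gradients. The lower bound for two quadratic constraints therefore applies. On the cap $\{(x^{(1)}-x^{(2)})/2\ge1-t\}$, the first two coordinates lie in intervals of length $2t$, and the others are at most $2\sqrt t$ in absolute value. Hence $v(t)\asymp t^{(d+2)/2}$.

**The spectral ball.** Let $d=b^2$ and $m=b(b+1)/2$. Suppose $\|W\|_{\rm op}\le1-t$. Then $\|W+\Delta\|_{\rm op}\le1$ whenever

$$\|W^\top\Delta+\Delta^\top W\|_{\rm op}\le t/2\quad\text{and}\quad\|\Delta\|_{\rm op}^2\le t/2.$$

The first condition involves $m$ linear functionals, so $v(t)\ge ct^{(d+m)/2}$.

Conversely, let $\mathrm{Id}+\Delta$ lie in the cap $\{\operatorname{tr}(\cdot)/b\ge1-t\}$. Then $\Delta+\Delta^\top\preceq-\Delta^\top\Delta$ and $\operatorname{tr}\Delta\ge-bt$. The symmetric part of $\Delta$ is thus $O(t)$, and $\Delta$ itself is $O(\sqrt t)$. Hence $v(t)\asymp t^{(d+m)/2}=t^{b(3b+1)/4}$.
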